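\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}
\allowdisplaybreaks

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\x{\mathbf x}
\def\X{\mathbf X}
\def\Y{\mathbf Y}
\def\F{\mathbf F}
\def\cS{\mathcal S}
\def\cV{\mathcal V}
\def\one{\mathbf 1}
\def\btheta{{\boldsymbol\theta}}
\def\bpi{{\boldsymbol\pi}}
\def\bbeta{{\boldsymbol\beta}}
\def\eps{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{assmp}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newtheorem{exmp}{Example}

\title{The speed of sorting in heterogeneous populations:\\
power laws and self-similar profiles in binary aggregate games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

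\begin{abstract}
We ask how fast a population with a continuum of persistent payoff types reaches equilibrium when switching rates are proportional, to first order, to payoff gains. Types are additive and have a bounded, compactly supported density. In potential games, a trajectory that approaches a regular equilibrium does so at rate $O(1/t)$ in the variational norm. For binary games we find the exact asymptotics, provided that the density and the initial state are continuous at the marginal type and the density is positive there. The answer depends on the slope $a$ of the aggregate best response. If $a<0$, the rescaled distribution of strategies around the marginal type tends to one Laplace profile, whatever the game, the switching rate function and the initial state. If $0<a<1$, it tends to one of three explicit profiles. The proof rests on a new monotonicity formula. For the Smith dynamic with negative externality and smooth data, the aggregate error is $O(t^{-1-|a|})$ when $-1<a<0$ and $O(t^{-2+\eps})$ when $a\le-1$. The first rate is attained on an open set of initial states. The second exponent cannot be improved if the density has nonzero slope at the marginal type.

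\medskip\noindent
\textit{Keywords:} evolutionary dynamics; heterogeneity; rate of convergence; self-similarity; entry games.
\end{abstract}

\section{Introduction}\label{sec:intro}

When agents have persistent payoff types, an equilibrium requires the right number of agents to play each strategy, and it requires them to be the right agents. \citet{Z19} constructs evolutionary dynamics for an arbitrary type distribution and shows that both requirements are eventually met in potential games: under admissible revision protocols, the equilibrium set is attracting in the weak topology. One of his applications justifies the free-entry equilibrium as the long-run outcome of costly entry and exit. We ask how long this long run is, and what the population looks like on the way.

The answer is known when the dynamic is aggregable. Under the standard best response dynamic (BRD), the aggregate solves an ordinary differential equation \citep{ES05}. In a binary game, its linearization at an equilibrium decays like $e^{-(1-a)t}$, where $a<1$ is the slope of the aggregate best response. This relies on agents switching at full speed however little they gain. Once the switching rate depends on the gain, as in the Smith dynamic or the tempered BRD, the aggregate has no equation of its own. The work on such dynamics concerns stability and basins of attraction \citep{Z18b,Z19,Z20}. To our knowledge, it contains no rate of convergence for a continuum of types.

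It is easy to see why convergence should be slow. An agent who gains $g$ from a switch waits about $1/g$, so at time $t$ the types within about $1/t$ of indifference are still unsorted.\footnote{That a continuum of individual adjustment speeds can aggregate to a power law is an old observation; see \citet{G80}. Adjustment hazards that grow with the distance from the optimum are studied by \citet{CE93}. In market entry games with identical payoffs and reinforcement learning, sorting is also known to be slower than aggregate learning; see \citet{DH05}, \citet{P15} and \citet{BPZ26}. There, sorting is a breaking of symmetry among agents, and there is no marginal type.} The difficulty is that these agents move payoffs, and hence the point of indifference, by an amount that can also be of order $1/t$. The interaction therefore does not become a small perturbation as time passes. The local problem remains nonlinear and infinite dimensional.

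In this paper we solve that problem for binary games. Throughout, types are additive with a bounded, compactly supported density, and the switching rate has a positive slope at zero gain. As a first step, valid for potential games with any number of strategies, we show that convergence to a regular equilibrium has order $1/t$ in the variational norm (Theorem~\ref{thm:order}). Our main result (Theorem~\ref{thm:profile}) concerns binary games in which the density is positive and continuous, and the initial state is continuous, at the marginal type. It identifies all possible shapes of the unsorted layer when $a\ne0,1$.

If $a<0$, there is only one shape. The mass of misallocated agents is then asymptotic to $p^*/t$, where $p^*$ is the density of the marginal type. Neither the strength of the externality nor the initial state affects this constant. If $0<a<1$, there are two more shapes, which are mirror images of each other and have a larger constant. Under positive externality, the first shape is then exceptional (Theorem~\ref{thm:thin}).

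When $a<0$, the errors on the two sides of the marginal type cancel to first order, so the aggregate converges faster than the population sorts. For the Smith dynamic with smooth data, we determine how much faster (Theorem~\ref{thm:agg}). The BRD's exponential rate $1-a$ reappears as the exponent of a power law, until this exponent saturates at $2$.

The first step adapts the gradient inequality method of {\L}ojasiewicz and \citet{S83}. The main result follows a scheme familiar from parabolic equations, in which one rescales a solution and classifies the limits by a monotone quantity \citep{GK85}. The potential function is not scale invariant, and we use a different quantity. This quantity and its monotonicity (Lemma~\ref{lem:mono}) are the main new ingredient.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:order} gives the order of convergence. Section~\ref{sec:profile} classifies the profiles, Section~\ref{sec:agg} treats the aggregate, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

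\section{The base model}\label{sec:model}

\subsection{Additively separable aggregate games}

We use the additively separable aggregate games of \citet[Example 1]{Z19}. A unit mass of agents choose strategies from $\cS=\{1,\dots,S\}$. Each agent has a fixed type $\btheta\in\R^S$. Only payoff differences matter, so we set $\theta_1=0$ and identify the type space with $\R^{S-1}$. We write $\E$ for the expectation over types and $|\cdot|$ for the $\ell^1$ norm.

The state is a measurable function $\x$ that assigns to each type a point $\x(\btheta)$ of the simplex $\Delta^\cS$. It determines the joint distribution $\X$ of strategies and types, and the \textbf{aggregate} $\bar\x=\E\x$. The variational distance is $\|\X-\X'\|=\E|\x-\x'|$. Type $\btheta$ faces the payoff vector $\bpi=\F^0(\bar\x)+\btheta$.

\begin{assmp}[Potential game with continuous types]\label{ass:game}
$\F^0=\nabla f^0$ for a function $f^0$ that is $C^2$ on a neighborhood of $\Delta^\cS$. The type distribution has a bounded density $p$ with compact support.
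\end{assmp}

The potential is $f(\X)=f^0(\bar\x)+\E[\btheta\cdot\x]$ \citep{S05,Z19}. Almost every type has a unique best response to a given $\bar\x$. Let $\Y[\bar\x]$ be the state in which everyone plays it, and let $\bbeta(\bar\x)$ be the aggregate of that state. An \textbf{aggregate equilibrium} is a fixed point $\bar\x^*$ of $\bbeta$. The corresponding equilibrium state is $\X^*=\Y[\bar\x^*]$.

\begin{dfn}[Regular equilibrium]
An aggregate equilibrium $\bar\x^*$ is \textbf{regular} if $\bbeta$ is differentiable at $\bar\x^*$ and $I-D\bbeta(\bar\x^*)$ is invertible on the tangent space of the simplex.
\end{dfn}

\subsection{Evolutionary dynamics}

An agent switches from $s$ to $s'$ at rate $\phi(\pi_{s'}-\pi_s)$. Thus, type by type,
\begin{equation}\label{eq:dyn}
\dot x_s=\sum_{s'}x_{s'}\,\phi(\pi_s-\pi_{s'})-x_s\sum_{s'}\phi(\pi_{s'}-\pi_s).
\end{equation}

\begin{assmp}[Switching rates vanish linearly]\label{ass:rate}
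The function $\phi$ is nondecreasing and Lipschitz continuous, with constant $L$. It is zero on $(-\infty,0]$ and $C^1$ on $[0,\infty)$, and $\phi'(0+)=1$.
\end{assmp}

The value $\phi'(0+)=1$ only fixes the unit of time. If the slope is $\kappa>0$, replace $t$ by $\kappa t$ in all results. Assumptions~\ref{ass:game} and~\ref{ass:rate} are maintained throughout.

On the support of $p$, the right side of \eqref{eq:dyn} is locally Lipschitz in the sup norm and preserves the simplex. So each initial state has a unique trajectory. Given the path of the aggregate, \eqref{eq:dyn} is linear, and we use it to define $\x_t(\btheta)$ for every $\btheta\in\R^{S-1}$.

\begin{exmp}
The \textbf{Smith dynamic} \citep{S84} has $\phi(g)=[g]_+$.\footnote{We write $[z]_+=\max\{z,0\}$ and $[z]_-=\max\{-z,0\}$.} With two strategies, \eqref{eq:dyn} also covers the \textbf{tempered BRD} \citep{Z18a}, in which $\phi$ is the distribution function of a random switching cost. Assumption~\ref{ass:rate} then holds, up to the unit of time, if the cost has a bounded continuous density on $[0,\infty)$ that is positive at zero.
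\end{exmp}

\section{The order of convergence}\label{sec:order}

\begin{thm}[Order $1/t$]\label{thm:order}
Along any trajectory, every limit point of $\bar\x_t$ is an aggregate equilibrium. Suppose that one of these limit points, $\bar\x^*$, is regular.
\begin{enumerate}[i)]
\item There is $C$ such that $\|\X_t-\X^*\|\le C/t$ for all $t>0$.
\item Suppose also that some type $\btheta^\circ$ has exactly two best responses to $\bar\x^*$, that $p$ is bounded away from zero near $\btheta^\circ$, and that $\x_0$ is continuous at $\btheta^\circ$. Then there is $c>0$ such that $\|\X_t-\X^*\|\ge c/t$ for all $t\ge1$.
\end{enumerate}
\end{thm}

\begin{rmk}
The proof of ii) makes no use of how the common payoff vector is determined. The bound therefore survives any bounded, time-varying tax that is the same for all types. The Pigouvian pricing of \citet{S05} is one such tax, and no other can improve the order $1/t$.
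\end{rmk}

\section{Self-similar profiles in binary games}\label{sec:profile}

From now on there are two strategies, In and Out. Let $x_t(\theta)$ be the share of type $\theta\in\R$ that plays In, and let $\bar x_t=\E x_t$. In pays $F(\bar x_t)$ and Out pays $\theta$. The dynamic is
\begin{equation}\label{eq:bin}
\dot x_t(\theta)=\psi\bigl(F(\bar x_t)-\theta,\,x_t(\theta)\bigr),\qquad
\psi(g,x):=(1-x)\phi(g)-x\phi(-g).
\end{equation}
At an equilibrium, the \textbf{marginal type} is $\theta^*=F(\bar x^*)$, and $x^*(\theta)=\one\{\theta<\theta^*\}$. Put
\[
p^*:=p(\theta^*),\qquad a:=p^*F'(\bar x^*),\qquad D_t:=\E|x_t-x^*|=\tfrac12\|\X_t-\X^*\|.
\]
We call $D_t$ the \textbf{misallocated mass}.

\begin{assmp}[Continuity at the marginal type]\label{ass:marg}
The aggregate $\bar x_t$ converges to $\bar x^*$. The functions $p$ and $x_0$ are continuous at $\theta^*$, with $p^*>0$ and $a\ne1$.
\end{assmp}

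Under this assumption $a$ is the slope of the aggregate best response, so $\bar x^*$ is regular. The condition on $x_0$ holds if initial choices are independent of types. It also holds if the population starts from an earlier equilibrium with a different marginal type.

We magnify the types around $\theta^*$ by the factor $t$. The following profiles will appear, where $v>0$:
\[
\Lambda(\xi):=\begin{cases}1-\frac12e^{\xi}&\xi\le0,\\[2pt] \frac12e^{-\xi}&\xi\ge0,\end{cases}
\qquad\qquad
\Psi_v(\xi):=\begin{cases}1&\xi\le v,\\[2pt] (\xi/v)^v e^{v-\xi}&\xi\ge v.\end{cases}
\]
Note that
\begin{equation}\label{eq:G}
\int_0^\infty\Psi_v(\xi)\,d\xi=v\,(1+G(v)),\qquad\text{where }G(v):=\int_1^\infty\bigl(re^{1-r}\bigr)^v\,dr.
\end{equation}
The function $G$ is continuous and decreases strictly from $\infty$ to $0$. So for $0<a<1$ there is a unique $v_a>0$ such that
\[
a\,(1+G(v_a))=1.
\]

\begin{dfn}[Modes of approach]
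Suppose that $x_t(\theta^*+\xi/t)$ converges as $t\to\infty$, locally uniformly in $\xi$. The approach is \textbf{balanced} if the limit is $\Lambda(\xi)$. When $0<a<1$, it is \textbf{from above} if the limit is $\Psi_{v_a}(\xi)$, and \textbf{from below} if the limit is $1-\Psi_{v_a}(-\xi)$.
\end{dfn}

\begin{thm}[Classification of profiles]\label{thm:profile}
Consider a trajectory of a binary game that satisfies Assumption~\ref{ass:marg}.
\begin{enumerate}[i)]
\item If $a<0$ or $a>1$, the approach is balanced.
\item If $0<a<1$, the approach is balanced, from above, or from below.
\end{enumerate}
\end{thm}

\begin{cor}[Exact constants]\label{cor:const}
Under Assumption~\ref{ass:marg}, a balanced approach has
\[
tD_t\to p^*,\qquad t(\bar x_t-\bar x^*)\to0,\qquad t^2\bigl(f(\X^*)-f(\X_t)\bigr)\to p^*.
\]
An approach from above $(+)$ or from below $(-)$ has
\[
tD_t\to p^*v_a/a,\qquad t(\bar x_t-\bar x^*)\to\pm\,p^*v_a/a.
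\]
If $a=0$, then $tD_t\to p^*$.
\end{cor}

Since $\Psi_v(\xi)>e^{-\xi}$ for $\xi>0$, the factor $v_a/a$ exceeds $1$. It tends to infinity as $a\uparrow1$. Under positive externality, the balanced approach is the exception, in the following sense.

\begin{thm}[Balanced trajectories are unordered]\label{thm:thin}
Let $F$ be nondecreasing. Suppose that two trajectories $x$ and $\tilde x$ satisfy Assumption~\ref{ass:marg} with the same equilibrium, at which $a>0$. Suppose that $x_0\le\tilde x_0$, strictly for a positive mass of types. Then $x_t\le\tilde x_t$ for all $t$, and at most one of the two approaches is balanced.
\end{thm}

\begin{rmk}
The main task in proving Theorem~\ref{thm:profile} is to rule out a point of indifference that keeps swinging across $\theta^*$ with amplitude of order $1/t$. A swing sorts the types on the side that it leaves. But it also sends some agents on the side that it enters to the wrong strategy, and these agents affect payoffs much later. Lemma~\ref{lem:mono} compares the two effects. It adds to the misallocation on one side a term that measures how far the profile is steeper than $e^{-|\xi|}$, and shows that swings reduce this sum.
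\end{rmk}

\begin{exmp}[Free entry]
In the entry game of \citet{Z19}, $F$ is the gross profit of an active firm, $\theta$ is its fixed cost, and $F'<0$. Under Assumption~\ref{ass:marg}, the approach is balanced. At a large time $t$, a mass of about $p^*/(2t)$ of active firms should be inactive, and about the same mass of inactive firms should be active. These masses do not depend on how steeply profit falls with entry. Moreover $x_t(\theta^*)\to1/2$, although the equilibrium condition places no restriction on the marginal type.
\end{exmp}

\begin{exmp}[Adoption of a network good]
Let types be uniform on $[0,1]$ and let $F(\bar x)=(1+\bar x)/3$. Then $\bar x^*=1/2$ and $a=1/3$. Since $G(1)=2$, we have $v_a=1$. Let every type start with the same adoption rate $q$. If $q=1/2$, symmetry keeps the aggregate at $1/2$, and the approach is balanced. By Theorems~\ref{thm:profile} and~\ref{thm:thin},
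\[
\bar x_t=\frac12-\frac3t+o\Bigl(\frac1t\Bigr)\qquad\text{for every }q<\frac12
\]
and every $\phi$ satisfying Assumption~\ref{ass:rate}. The coefficient $3$ is the same for an arbitrarily small initial shortfall as for a start with no adopters.
\end{exmp}

\section{The aggregate under negative externality}\label{sec:agg}

For $a<0$, Corollary~\ref{cor:const} says only that the aggregate error is $o(1/t)$. We now find its order under additional smoothness. If $F'<0$, the aggregate equilibrium is unique, so by Theorem~\ref{thm:order} the next assumption implies Assumption~\ref{ass:marg}.

\begin{assmp}[Smith dynamic with smooth data]\label{ass:smooth}
$\phi(g)=[g]_+$, and $F$ is $C^2$ with $F'<0$ on $[0,1]$. The functions $p$ and $x_0$ are Lipschitz continuous near $\theta^*$, and $p^*>0$.
\end{assmp}

\begin{thm}[Power laws for the aggregate]\label{thm:agg}
Consider a binary game under Assumption~\ref{ass:smooth}.
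\begin{enumerate}[i)]
\item If $-1<a<0$, then $t^{1+|a|}(\bar x_t-\bar x^*)$ has a finite limit. The limit is nonzero on a nonempty set of initial states that is open in the Lipschitz norm.\footnote{The norm is taken on any compact interval that contains the support of $p$.}
\item If $a\le-1$, then $\bar x_t-\bar x^*=O(t^{-2+\eps})$ for every $\eps>0$.
\item If $p'(\theta^*)$ exists and is nonzero, and $x_0$ is $C^1$ near $\theta^*$, then $\int_0^\infty t\,|\bar x_t-\bar x^*|\,dt=\infty$. Hence, if also $a\le-1$,
\[
\limsup_{t\to\infty}\frac{\log|\bar x_t-\bar x^*|}{\log t}=-2.
\]
\end{enumerate}
\end{thm}

Stronger competition thus speeds up the aggregate, up to $|a|=1$, while it leaves the leading term of the misallocated mass unchanged. An observer who sees only the number of active firms will overestimate how close the industry is to equilibrium.

\section{Concluding remarks}\label{sec:concl}

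With a continuum of types and switching rates that vanish linearly at indifference, the final approach to a regular equilibrium is governed by a thin layer of nearly indifferent agents. In the binary games studied here, the possible shapes of this layer depend on the protocol only through $\phi'(0+)$ and on the game only through $a$.

Several questions remain. With three or more strategies we obtain the order of convergence but not the profile, since our monotone quantity relies on the marginal type having two sides. We have not treated $a=1$, or entry and exit rates with different slopes. In Theorem~\ref{thm:agg}, we do not show that the limit in i) is nonzero on a dense set of initial states, and we do not identify subpolynomial corrections in ii).

\appendix
\numberwithin{equation}{section}

\section{Appendix to Section~\ref{sec:order}}

In all appendices, $c$ and $C$ are positive constants that may change from line to line.

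\subsection{Proof of Theorem~\ref{thm:order}}

\begin{proof}
Let $d_s=\max_{s'}\pi_{s'}-\pi_s$ be the payoff deficit of strategy $s$. Put
\[
M_j(t):=\E\sum_s x_s\,d_s^{\,j}\,\one\{d_s>0\},\qquad j=0,1,2.
\]
Each difference $\theta_{s'}-\theta_s$ with $s\ne s'$ has a bounded density. So the mass of agents with a deficit in $(0,h]$ is at most $Ch$. For the same reason, $\|\Y[\bar\x]-\Y[\bar\x']\|\le C|\bar\x-\bar\x'|$. Splitting the agents at deficit $h$ gives $M_0\le Ch+M_2/h^2$ and $M_1\le Ch^2+M_2/h$. Taking $h=M_2^{1/3}$, we obtain
\begin{equation}\label{eq:interp}
M_0\le CM_2^{1/3},\qquad M_1\le CM_2^{2/3}.
\end{equation}
On the bounded range of possible gains $g\ge0$ we have $cg\le\phi(g)\le Lg$. Hence
\begin{equation}\label{eq:diss}
\frac{d}{dt}f(\X_t)=\E\sum_{s,s'}x_s\,\phi(\pi_{s'}-\pi_s)(\pi_{s'}-\pi_s)\ge cM_2,
\qquad \|\dot\X_t\|\le CM_1.
\end{equation}
Thus $M_2$ is integrable over time. It is also Lipschitz in $t$, so $M_2\to0$. It follows that
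\[
|\bar\x_t-\bbeta(\bar\x_t)|\le\|\X_t-\Y[\bar\x_t]\|=2M_0\to0.
\]
So every limit point of $\bar\x_t$ is an aggregate equilibrium.

\textbf{i)} The set of limit points is connected, and a regular equilibrium is isolated. So $\bar\x_t\to\bar\x^*$, and therefore $\|\X_t-\X^*\|\to0$. For large $t$, regularity gives $|\bar\x_t-\bar\x^*|\le C|\bar\x_t-\bbeta(\bar\x_t)|\le CM_0$.

The gap $\mathcal E(t):=f(\X^*)-f(\X_t)$ decreases to zero. By Taylor's formula for $f^0$ and \eqref{eq:interp},
\[
\mathcal E\le\E[\bpi\cdot(\x^*-\x_t)]+C|\bar\x_t-\bar\x^*|^2\le M_1+CM_0^2\le CM_2^{2/3}
\]
for large $t$. With \eqref{eq:diss}, this gives $\dot{\mathcal E}\le-c\,\mathcal E^{3/2}$, and so $\mathcal E(t)\le Ct^{-2}$. By H\"older's inequality,
\[
\int_t^{2t}\|\dot\X_\tau\|\,d\tau\le C\int_t^{2t}M_2^{2/3}\,d\tau\le Ct^{1/3}\mathcal E(t)^{2/3}\le C/t.
\]
Summing over the intervals $[2^nt,2^{n+1}t]$ proves i).

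\textbf{ii)} For each type, \eqref{eq:dyn} is the forward equation of a Markov chain whose rates are Lipschitz in $\btheta$. Transition matrices do not expand the $\ell^1$ norm, so variation of constants gives
\[
|\x_t(\btheta)-\x_t(\btheta')|\le|\x_0(\btheta)-\x_0(\btheta')|+Ct\,|\btheta-\btheta'|.
\]
Take a Euclidean ball centered at $\btheta^\circ$ so small that, on it, $p\ge c$, the oscillation of $\x_0$ is at most $1/2$, and only the two given strategies can be best responses to $\bar\x^*$. Let $\btheta'$ be the reflection of $\btheta$ in the hyperplane on which these two strategies tie.

If $\btheta$ is in the ball and within $c/t$ of the hyperplane, with $c$ small, then $|\x_t(\btheta)-\x_t(\btheta')|\le1$. Off the hyperplane, $|\x^*(\btheta)-\x^*(\btheta')|=2$. Therefore $|\x_t-\x^*|(\btheta)+|\x_t-\x^*|(\btheta')\ge1$. Integrate over this slab, whose volume is at least a constant times $1/t$ for $t\ge1$.
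\end{proof}

\section{Appendix to Section~\ref{sec:profile}}

Shift payoffs and types so that $\theta^*=0$, and let $u(t):=F(\bar x_t)$.

\subsection{Rescaling}

The function $\psi(g,x)$ is nondecreasing and $L$-Lipschitz in $g$. It is affine in $x$, with slope $-\phi(|g|)\le0$. Hence
\begin{equation}\label{eq:lip}
|x_t(\theta)-x_t(\theta')|\le|x_\tau(\theta)-x_\tau(\theta')|+L(t-\tau)|\theta-\theta'|\qquad\text{for }\tau\le t.
\end{equation}
By Theorem~\ref{thm:order}, $|u(t)|\le M/t$ for some $M$. From time $2M/|\theta|$ on, type $\theta$ moves toward $x^*(\theta)$ at a rate of at least $\phi(|\theta|/2)$. So, on a compact interval containing the support of $p$,
\begin{equation}\label{eq:tail}
|x_t(\theta)-x^*(\theta)|\le Ce^{-c|\theta|t}.
\end{equation}

\begin{dfn}[Limit solution]
A \textbf{limit solution} is a pair of continuous functions $x_t(\theta)\in[0,1]$ and $u(t)$, defined for $t>0$ and $\theta\in\R$, such that
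\begin{align}
\dot x_t(\theta)&=(1-x_t(\theta))[u(t)-\theta]_+-x_t(\theta)[\theta-u(t)]_+,\label{eq:L1}\\
u(t)&=a\int_\R(x_t-x^*)\,d\theta.\label{eq:L2}
\end{align}
In addition, $U(t):=tu(t)$ is bounded, $x_t$ is Lipschitz with constant $t$, and \eqref{eq:tail} holds on all of $\R$.
\end{dfn}

\begin{lem}\label{lem:compact}
Under Assumption~\ref{ass:marg}, every sequence $\lambda_n\to\infty$ has a subsequence along which $x^n_t(\theta):=x_{\lambda_nt}(\theta/\lambda_n)$ and $u^n(t):=\lambda_nu(\lambda_nt)$ converge locally uniformly to a limit solution.
\end{lem}

\begin{proof}
We have $|u^n(t)|\le M/t$. The pair $(x^n,u^n)$ solves \eqref{eq:L1} with $[g]_+$ replaced by $\lambda_n\phi(g/\lambda_n)$, which converges to $[g]_+$ locally uniformly. So $\dot x^n$ is locally bounded, uniformly in $n$. By \eqref{eq:lip} and the continuity of $x_0$ at $0$,
\[
|x^n_t(\theta)-x^n_t(\theta')|\le o(1)+Lt|\theta-\theta'|
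\]
uniformly on compact sets. The Arzel\`a--Ascoli argument gives a subsequence with a continuous, locally uniform limit $\hat x$. This limit inherits \eqref{eq:tail}.

By \eqref{eq:tail} and the continuity of $p$ at $0$,
\[
\lambda_n(\bar x_{\lambda_nt}-\bar x^*)=\int(x^n_t-x^*)(\theta)\,p(\theta/\lambda_n)\,d\theta\ \longrightarrow\ p^*\!\int(\hat x_t-x^*)\,d\theta
\]
locally uniformly in $t$. So $u^n$ converges locally uniformly, and the limit satisfies \eqref{eq:L2}. Passing to the limit in the integrated equation gives \eqref{eq:L1}.

Finally, $\hat x_\tau$ has Lipschitz constant $L\tau$. Inequality \eqref{eq:lip} holds for \eqref{eq:L1} with $1$ in place of $L$. So $\hat x_t$ has Lipschitz constant $L\tau+t-\tau$. Let $\tau\to0$.
\end{proof}

\subsection{The monotonicity formula}\label{apdx:mono}

In this subsection and the next, $(x,u)$ is a limit solution. For $\theta\ge0$, define
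\[
m^+(\theta,t):=x_t(\theta),\qquad m^-(\theta,t):=1-x_t(-\theta),\qquad g^\pm:=\pm u-\theta.
\]
Thus $m^\pm$ are the misallocated shares on the two sides of the marginal type. They satisfy
\begin{equation}\label{eq:m}
m^+(0,t)+m^-(0,t)=1,\qquad \dot m^\pm=[g^\pm]_+-|g^\pm|m^\pm=g^\pm m^\pm+[g^\pm]_+(1-2m^\pm).
\end{equation}
Define also
\[
A^\pm:=t\int_0^\infty m^\pm\,d\theta,\qquad k^\pm:=t\,m^\pm+\partial_\theta m^\pm.
\]
By \eqref{eq:L2}, $U=a(A^+-A^-)$. The function $k^\pm$ vanishes exactly when $m^\pm$ is a multiple of $e^{-\theta t}$.

\begin{lem}\label{lem:k}
For almost every $\theta>0$, $k^\pm(\theta,t)$ exists at all times and is locally absolutely continuous in $t$, with
\begin{equation}\label{eq:k}
\dot k^\pm=-|g^\pm|\,k^\pm+\one\{g^\pm>0\}\,(tg^\pm+2m^\pm-1).
\end{equation}
Moreover,
\begin{align}
A^\pm&=m^\pm(0,t)+\int_0^\infty k^\pm\,d\theta,\label{eq:A0}\\
t\dot A^\pm&=\pm UA^\pm-t\int_0^\infty\theta k^\pm\,d\theta+t^2\int_0^\infty[g^\pm]_+(1-2m^\pm)\,d\theta.\label{eq:A1}
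\end{align}
If $\eps>0$ and $|U|\le\eps$ on $(0,t]$, then
\begin{equation}\label{eq:kbound}
|k^\pm(\theta,t)|\le2t\,e^{\eps}\min\Bigl\{1,\frac{2\eps}{\theta t}\Bigr\}\,e^{-\theta t/2}.
\end{equation}
\end{lem}

\begin{proof}
Fix $t_0>0$ and drop the superscript. For almost every $\theta$, the function $m(\cdot,t_0)$ is differentiable at $\theta$, and the set $\{t:|u(t)|=\theta\}$ is null. For such $\theta$, bounded convergence lets us differentiate the variation of constants formula for \eqref{eq:m} with respect to $\theta$, at all $t\ge t_0$. This gives
\[
\partial_t\partial_\theta m=-\one\{g>0\}+\operatorname{sgn}(g)\,m-|g|\,\partial_\theta m.
\]
Adding $\partial_t(tm)=m+t[g]_+-|g|\,tm$ yields \eqref{eq:k}. Now let $t_0\to0$ along a sequence.

The Lipschitz bound gives $|k|\le2t$, which proves \eqref{eq:kbound} when $\theta t\le2\eps$. Otherwise let $\tau=2\eps/\theta<t$. On $[\tau,t]$ we have $g\le-\theta/2$, so \eqref{eq:k} gives $|k(\theta,t)|\le2\tau e^{-\theta(t-\tau)/2}$. This is \eqref{eq:kbound}.

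Integrating the definition of $k$ gives \eqref{eq:A0}. Integration by parts gives $t\int\theta k\,d\theta=t^2\int\theta m\,d\theta-A$. Together with the last form of \eqref{eq:m}, this gives \eqref{eq:A1}.
\end{proof}

Let $a\ne0$. Put
\[
N^\pm:=\int_0^\infty[k^\pm]_-\,d\theta,\qquad B^\pm:=A^\pm+N^\pm,\qquad
\cV:=N^++N^-+\begin{cases}\max\{A^+,A^-\}&\text{if }a<0,\\ \min\{A^+,A^-\}&\text{if }a>0.\end{cases}
\]
By Lemma~\ref{lem:k} and Fubini's theorem, these functions are bounded and locally absolutely continuous. Since $U=a(A^+-A^-)$, for either sign of $a$ we have
\begin{equation}\label{eq:Vsides}
\cV=B^-+N^+\ \text{ when }u\ge0,\qquad \cV=B^++N^-\ \text{ when }u\le0.
\end{equation}
By \eqref{eq:A0},
\begin{equation}\label{eq:Blow}
B^\pm\ge\max\{A^\pm,\,m^\pm(0,t)\}.
\end{equation}
We write $B^{\rm opp}$ for $B^-$ when $u>0$, and for $B^+$ when $u<0$. We need one elementary inequality.

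\begin{lem}\label{lem:J}
For every $U\ge0$,
\[
J(U):=\int_0^U\Bigl[1-\tfrac34e^{-\xi}-(U-\xi)\Bigr]_+d\xi\ \le\ \frac U4-\frac{\min\{U^2,1\}}{800}.
\]
\end{lem}

\begin{proof}
If $U\le1/4$, the integrand is at most the nonnegative function $\frac14+\frac34\xi-(U-\xi)$. The integral of this function is $U/4-U^2/8$.

Let $U\ge1/4$ and $w=\frac34e^{-U}$. Substituting $r=U-\xi$ and using $e^r\ge1+r$, we get
\[
J(U)\le\int_0^\infty[1-w-(1+w)r]_+\,dr=\frac{(1-w)^2}{2(1+w)}=:h.
\]
At $U=1/4$ we have $w\ge9/16$, so $h\le49/800=U/4-1/800$. Furthermore,
\[
\frac{dh}{dU}=\frac{w(1-w)(3+w)}{2(1+w)^2}\le\frac14,
\]
because $(1+w)^2-2w(1-w)(3+w)=(1-2w)^2+w^2+2w^3\ge0$. So $h\le U/4-1/800$ for all $U\ge1/4$.
\end{proof}

\begin{lem}[Monotonicity formula]\label{lem:mono}
Let $a\ne0$. The function $B^{\rm opp}$ is nonincreasing on every interval on which $u\ne0$. Suppose that $B^{\rm opp}(t)\ge1/4$ at every $t<t_1$ with $u(t)\ne0$. Then
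\begin{equation}\label{eq:mono}
\cV(t_1)\le\frac12-\frac1{800}\int_0^{t_1}\min\{U(t)^2,1\}\,\frac{dt}t.
\end{equation}
\end{lem}

\begin{proof}
\textit{Step 1: the opposite side.} Consider times with $u\ge0$. The case $u\le0$ is symmetric, and all statements about derivatives hold almost everywhere. Here $g^-=-(u+\theta)<0$. So \eqref{eq:A1} and \eqref{eq:k} give
\[
\dot A^-=-uA^--\int_0^\infty\theta k^-\,d\theta,\qquad \dot N^-=-uN^--\int_0^\infty\theta[k^-]_-\,d\theta.
\]
Adding these, we find
\begin{equation}\label{eq:Bdot}
t\dot B^-=-UB^--t\int_0^\infty\theta[k^-]_+\,d\theta\le-UB^-.
\end{equation}
This proves the first claim.

\textit{Step 2: the side that contains $u$.} By \eqref{eq:k}, after dropping the nonpositive contribution of $\theta>u$,
\[
\dot N^+\le\int_0^u\Bigl([1-2m^+-tg^+]_+-g^+[k^+]_-\Bigr)d\theta.
\]
In particular $\dot N^+\le0$ when $u=0$. Now let $u>0$ and $t<t_1$. Put $\mu(\xi):=m^+(\xi/t,t)$, so that $k^+=t(\mu+\mu')$, and put $H(\xi):=\int_0^\xi[\mu+\mu']_-$. Since $\int_0^U(U-\xi)H'\,d\xi=\int_0^UH\,d\xi$ and $H\ge0$,
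\[
t\dot N^+\le\int_0^U\Bigl([1-2\mu-(U-\xi)]_+-H\Bigr)d\xi\le\int_0^U[1-\mu-H-(U-\xi)]_+\,d\xi.
\]
From $(e^\xi\mu)'\ge-e^\xi H'$ we get $\mu(\xi)+H(\xi)\ge\mu(0)e^{-\xi}$. By \eqref{eq:m} and \eqref{eq:Blow}, $\mu(0)\ge1-B^-$. Since $B^-\ge1/4$,
\[
1-\mu-H\le1-\tfrac34e^{-\xi}+\bigl(B^--\tfrac14\bigr).
\]
Therefore $t\dot N^+\le J(U)+U(B^--\frac14)$.

Two absolutely continuous functions have the same derivative almost everywhere on the set where they agree. So \eqref{eq:Vsides}, \eqref{eq:Bdot} and Lemma~\ref{lem:J} give
\begin{equation}\label{eq:Vdot}
t\dot\cV\le-\min\{U^2,1\}/800\qquad\text{for almost every }t<t_1.
\end{equation}

\textit{Step 3: the value at $t=0$.} Since $\cV$ is bounded, \eqref{eq:Vdot} shows that the integral in \eqref{eq:mono} is finite. By \eqref{eq:A1} and \eqref{eq:kbound}, $t\dot U$ is bounded, so $U$ is Lipschitz in $\log t$. Hence $U(t)\to0$ as $t\to0$. Then \eqref{eq:kbound} gives $\int|k^\pm|\,d\theta\to0$. So $N^\pm\to0$, and $A^++A^-\to1$ by \eqref{eq:A0}. Also $A^+-A^-=U/a\to0$. Thus $\cV(t)\to1/2$ as $t\to0$, and integrating \eqref{eq:Vdot} proves \eqref{eq:mono}.
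\end{proof}

\subsection{Rigidity of limit solutions}

\begin{lem}\label{lem:rigid}
Every limit solution has the following properties.
\begin{enumerate}[i)]
\item If $a<0$, then $u\equiv0$.
\item If $a>0$ and $U(1)\ne0$, then $\inf_{t\ge1}|U(t)|>0$.
\item If $u\equiv0$, then $A^++A^-\equiv1$. If also $a\ne0$, then $x_t(\theta)=\Lambda(t\theta)$.
\end{enumerate}
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{eq:quarter}
A^\mp\ge A^\pm-\tfrac1{32}\quad\Longrightarrow\quad B^\mp\ge\tfrac14.
\end{equation}
If $m^\mp(0,t)\ge1/4$, this follows from \eqref{eq:Blow}. Otherwise $m^\pm(0,t)>3/4$. The Lipschitz bound then gives $A^\pm\ge m^\pm(0,t)^2/2>9/32$, so $B^\mp\ge A^\mp\ge1/4$. Note also that, by \eqref{eq:m} and \eqref{eq:Blow},
\begin{equation}\label{eq:half}
N^++N^-+\max\{A^+,A^-\}\ge\max\{B^+,B^-\}\ge\tfrac12.
\end{equation}

\textbf{i)} If $u>0$ then $A^->A^+$, and if $u<0$ then $A^+>A^-$. By \eqref{eq:quarter}, Lemma~\ref{lem:mono} applies for every $t_1$. By \eqref{eq:half}, $\cV(t_1)\ge1/2$. So the integral in \eqref{eq:mono} vanishes.

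\textbf{ii)} Suppose that $U(t_n)\to0$ for some times $t_n\ge1$. For large $n$, $|A^+-A^-|\le1/32$ at $t_n$. Take any $t<t_n$ with $u(t)\ne0$. Let $t'$ be the first zero of $u$ in $(t,t_n]$, or $t_n$ if there is none. By \eqref{eq:quarter}, both $B^+(t')$ and $B^-(t')$ are at least $1/4$. Since $B^{\rm opp}$ is nonincreasing on $[t,t')$, we get $B^{\rm opp}(t)\ge1/4$.

So \eqref{eq:mono} holds at $t_n$. By \eqref{eq:half}, $\cV(t_n)\ge1/2-|U(t_n)|/a$. Therefore
\[
\int_0^1\min\{U^2,1\}\,\frac{dt}t\le\frac{800\,|U(t_n)|}{a}\to0,
\]
which contradicts $U(1)\ne0$.

\textbf{iii)} Here $m^\pm(\theta,t)=m^\pm(\theta,\tau)e^{-\theta(t-\tau)}$, and $q^\pm:=m^\pm(0,t)$ is constant in time. Since $|m^\pm(\theta,\tau)-q^\pm|\le\tau\theta$, letting $\tau\to0$ gives $m^\pm=q^\pm e^{-\theta t}$. So $A^\pm=q^\pm$, and these sum to $1$. If $a\ne0$, they are equal by \eqref{eq:L2}.
\end{proof}

\begin{lem}\label{lem:compare}
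Let $a>0$ and $v>0$. If a limit solution has $U\ge v$ on $(0,t]$, then
\[
x_t(\theta)\ge\Psi_v(t\theta)\ \text{ for all }\theta,\qquad U(t)\ge av(1+G(v)).
\]
If $U\le v$ on $(0,t]$, the reverse inequalities hold.
\end{lem}

\begin{proof}
The function $\Psi_v(t\theta)$ solves \eqref{eq:L1} with $v/t$ in place of $u(t)$. Let $\eta(\tau)=x_\tau(\theta)-\Psi_v(\tau\theta)$. The right side of \eqref{eq:L1} is nondecreasing in $u$, so $U\ge v$ implies $\dot\eta\ge-|v/\tau-\theta|\,\eta$. Hence
\[
\eta(t)\ge-\exp\Bigl(-\int_\tau^t|v/r-\theta|\,dr\Bigr)\to0\qquad\text{as }\tau\to0.
\]
The bound on $U(t)$ follows from \eqref{eq:L2} and \eqref{eq:G}. The reverse case is proved in the same way.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:profile} and Corollary~\ref{cor:const}}

\begin{proof}
It suffices to show that all limit solutions obtained from the trajectory through Lemma~\ref{lem:compact} have the same profile at $t=1$, and that this profile is one of those listed. For $a<0$, this is Lemma~\ref{lem:rigid} i) and iii).

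Let $a>0$, and put $W(t):=tF(\bar x_t)$ along the original trajectory. In Lemma~\ref{lem:compact}, $W(\lambda_nt)\to U(t)$ locally uniformly. If $W\to0$, every limit solution has $u\equiv0$, and the approach is balanced.

Otherwise some limit solution has $U(1)\ne0$. After relabeling the two strategies if necessary, we may assume $U(1)>0$. By Lemma~\ref{lem:rigid} ii), we can choose $v>0$ so small that this limit solution has $\inf_{t\ge1}U(t)>v$, and $a(1+G(v))>1$. Consequently there are times $\tau_n\to\infty$ such that $W>v$ on $[\tau_n,n\tau_n]$.

We claim that $W(t)>v$ for all large $t$. If not, let $\lambda_n$ be the first time after $n\tau_n$ at which $W=v$. A limit solution along these $\lambda_n$ has $U\ge v$ on $(0,1]$ and $U(1)=v$. But Lemma~\ref{lem:compare} gives $U(1)\ge av(1+G(v))>v$. This proves the claim.

Thus every limit solution has $0<\underline v\le\overline v<\infty$, where $\underline v=\inf U$ and $\overline v=\sup U$. Applying Lemma~\ref{lem:compare} with these two values gives
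\[
a(1+G(\underline v))\le1\le a(1+G(\overline v)).
\]
Since $G$ is positive and strictly decreasing, we must have $a<1$ and $\underline v=\overline v=v_a$. By Lemma~\ref{lem:compare} again, the profile is $\Psi_{v_a}$. So the approach is from above. This proves the theorem.

For the corollary, substitute $\theta=\xi/t$ in the integrals over types and use dominated convergence, justified by \eqref{eq:tail}. For the potential, use the identity
\[
f(\X^*)-f(\X_t)=\int|\theta|\,|x_t-x^*|\,p\,d\theta-\int_{\bar x^*}^{\bar x_t}F(y)\,dy.
\]
Its last term is $O((\bar x_t-\bar x^*)^2)$ because $F(\bar x^*)=0$. The case $a=0$ follows from Lemma~\ref{lem:compact} and Lemma~\ref{lem:rigid} iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:thin}}

\begin{proof}
Let $\eta=\tilde x-x$ and $\delta=\tilde u-u$. By \eqref{eq:bin},
\[
\dot\eta=-\phi(|u-\theta|)\,\eta+\omega(\theta,t)\,\delta,\qquad \delta=\alpha(t)\,\E\eta.
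\]
Here $\omega\in[0,L]$ is an average of $\partial_g\psi(g,\tilde x)$ over $g$ between $u-\theta$ and $\tilde u-\theta$. Similarly, $\alpha(t)\ge0$ is an average of $F'$, and it tends to $F'(\bar x^*)>0$. Variation of constants gives a linear Volterra equation for $\E\eta$ with a positive forcing term and a bounded nonnegative kernel. So $\E\eta>0$ at all times. It follows that $\delta\ge0$ and $\eta\ge0$, and that $\delta(t)>0$ for large $t$.

Suppose that both approaches are balanced, and fix $\eps>0$. Then $tu(t)\to0$. Also $1/6<\Lambda<5/6$ on $[-1,1]$. So, if $T$ is large, then for $T\le\tau\le t$ and $|\theta|\le1/t$ we have
\[
\omega(\theta,\tau)\ge\frac1{12},\qquad \int_\tau^t\phi(|u(r)-\theta|)\,dr\le L+\eps\log\frac t\tau.
\]
Keeping only the types $|\theta|\le1/t$ in $\E\eta$, we obtain
\[
t\,\delta(t)\ge c\,t^{-\eps}Q(t),\qquad\text{where }Q(t):=\int_T^t\tau^\eps\delta(\tau)\,d\tau,
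\]
with $c$ independent of $\eps$. Then $t\dot Q\ge cQ$, so $Q$ grows at least like $t^c$. Taking $\eps<c$ gives $t\,\delta(t)\to\infty$. This contradicts $tu\to0$ and $t\tilde u\to0$.
\end{proof}

\section{Appendix to Section~\ref{sec:agg}}

\subsection{A local estimate}

We keep $\theta^*=0$. Now $u(t)=F(\bar x_t)$ and $U=tu$ refer to the original trajectory. Put $b:=|a|$. By Corollary~\ref{cor:const}, $U\to0$.

Choose a Lipschitz function from $\R$ to $[0,1]$ that equals $x_0$ near $0$ and equals $x^*$ outside a compact set. Evolve it by \eqref{eq:L1} with the given $u$. Define $m^\pm$, $A^\pm$ and $k^\pm$ from this auxiliary profile as in Appendix~\ref{apdx:mono}. On bounded time intervals, $m^\pm$ is Lipschitz in $\theta$ with bounded support. So \eqref{eq:k}, \eqref{eq:A0} and \eqref{eq:A1} hold from time $0$ on, with the same proofs. Put
\[
Z:=A^+-A^-,\qquad K:=\sum_\pm\int_0^\infty(1+t\theta)\,|k^\pm|\,d\theta,\qquad R:=|U|+|Z|+K.
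\]
The auxiliary and true profiles agree on a fixed neighborhood of $0$, and both obey \eqref{eq:tail}. Hence
\begin{equation}\label{eq:expand}
t(\bar x_t-\bar x^*)=p^*Z+t\int_0^\infty\Bigl(m^+\,(p(\theta)-p^*)-m^-\,(p(-\theta)-p^*)\Bigr)d\theta+O(e^{-ct}).
\end{equation}
Since $|p(\theta)-p^*|\le C|\theta|$ and $F$ is $C^2$, it follows that
\begin{equation}\label{eq:UZ}
t(\bar x_t-\bar x^*)=p^*Z+O(1/t),\qquad U=-bZ+O(1/t).
\end{equation}

Fix exponents $\gamma$ and $\sigma$ as follows. If $b\ge1$, take any $0<\gamma<\sigma<1$. If $b<1$, take $\sigma\in(b,\frac{2b}{1+b})$ and then $\gamma\in(\frac{\sigma}{2-\sigma},b)$. In the second case $\gamma<b<\sigma<\gamma(2-\sigma)$ and $\sigma<1$.

\begin{lem}\label{lem:local}
There are $\eps\in(0,1/4]$ and $C_1$, depending only on $b,\gamma,\sigma$, with the following property. Suppose that $|k^\pm(\theta,T)|\le C_0e^{-\theta T}$, and that
\[
|U|\le\eps,\qquad|U+bZ|\le C_0/t\qquad\text{on }[T,T'].
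\]
Put $d:=|Z(T)|+C_0/T$. Then $R(t)\le C_1d\,(t/T)^{-\gamma}$ on $[T,T']$.

If $b<1$ and the hypotheses hold for every $T'$, then $(t/T)^bZ(t)$ converges. Its limit is within $C_1(C_0/T+d^{2-\sigma})$ of $Z(T)$.
\end{lem}

\begin{proof}
We require $\eps\le\min\{1/4,(\sigma-\gamma)/2\}$, and also $\eps\le(\sigma-b)/2$ if $b<1$. Write $r=t/T$. In this proof, $C$ depends only on $b,\gamma,\sigma$.

By \eqref{eq:A0}, $A^++A^-=1+\int(k^++k^-)\,d\theta$. So \eqref{eq:A1} gives $|t\dot Z-U|\le K+U^2$. Thus
\begin{equation}\label{eq:Z}
|t\dot Z+bZ|\le K+U^2+C_0/t.
\end{equation}

Next we bound the source term of \eqref{eq:k} at a time $\tau\ge T$. It is present only for one sign and only for $\theta<|u(\tau)|$. There we have
\[
0<\tau g^\pm\le|U|,\qquad |2m^\pm(0,\tau)-1|\le|Z|+K,\qquad |m^\pm(\theta,\tau)-m^\pm(0,\tau)|\le K+|U|.
\]
The second inequality uses \eqref{eq:A0}, and the third uses $|\partial_\theta m^\pm|\le|k^\pm|+\tau$. So the source is at most $3R(\tau)$ in absolute value.

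For every $\theta$, we have $\exp(-\int_\tau^t|g^\pm|)\le e^{-\theta(t-\tau)}(t/\tau)^\eps$. For $\theta<|u(\tau)|$, we also have $e^{\theta\tau}\le e^\eps$. Finally,
\[
\int_0^{|u(\tau)|}(1+t\theta)e^{-\theta t}\,d\theta\le\min\{2/t,|u(\tau)|\}\le\frac2\tau\Bigl(\frac\tau t\Bigr)^\sigma|U(\tau)|^{1-\sigma}.
\]
Since $6e^{1/4}<8$, variation of constants in \eqref{eq:k} gives
\begin{equation}\label{eq:K}
K(t)\le\frac{4C_0}T\,r^{\eps-1}+8\int_T^t\Bigl(\frac\tau t\Bigr)^{\sigma-\eps}|U(\tau)|^{1-\sigma}R(\tau)\,\frac{d\tau}\tau.
\end{equation}

Let $\|h\|_\gamma:=\sup_{[T,T']}r^\gamma|h|$. From \eqref{eq:K}, \eqref{eq:Z} and the hypotheses,
\[
\|K\|_\gamma\le4d+\frac{16\,\eps^{1-\sigma}}{\sigma-\gamma}\|R\|_\gamma,\qquad
\|Z\|_\gamma\le d+\frac{\|K\|_\gamma+\eps\|R\|_\gamma+d}{b-\gamma},\qquad
\|U\|_\gamma\le b\|Z\|_\gamma+d.
\]
Hence $\|R\|_\gamma\le Cd+C\eps^{1-\sigma}\|R\|_\gamma$. The norm is finite, so the first claim follows when $\eps$ is small.

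Let $b<1$. The first claim gives
\[
|U(\tau)|^{1-\sigma}R(\tau)+U(\tau)^2\le Cd^{2-\sigma}(\tau/T)^{-\gamma(2-\sigma)}.
\]
Insert this in \eqref{eq:K} and \eqref{eq:Z}. Since $\gamma(2-\sigma)>\sigma$, we obtain
\[
|t\dot Z+bZ|\le C\,(C_0/T+d^{2-\sigma})\,r^{\eps-\sigma}.
\]
Multiply by $r^b$ and integrate against $dt/t$. The integral converges because $\sigma-\eps-b\ge(\sigma-b)/2>0$. This proves the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:agg}}

\begin{proof}[Proof of i) and ii)]
Choose $T$ so that $|U|\le\eps$ on $[T,\infty)$. The functions $k^\pm(\cdot,T)$ are bounded with bounded support. By this and \eqref{eq:UZ}, the hypotheses of Lemma~\ref{lem:local} hold for some $C_0$ and every $T'$. If $b\ge1$, then $Z=O(t^{-\gamma})$ for every $\gamma<1$. If $b<1$, then $t^bZ$ converges. By \eqref{eq:UZ}, this proves ii) and the existence of the limit in i).

It remains to find an open set on which the limit is nonzero. The dynamic is autonomous, so we may start the clock at a time $T$ without changing the limit. Fix $0<z<1/2$ and consider the state
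\[
m^\pm(\theta,T)=\tfrac12(1\pm z)e^{-\theta T}.
\]
It has $k^\pm=0$ and $Z=z$. Any state close enough to it in the Lipschitz norm can be extended to $\R$ by cutting off the difference, in such a way that
\[
0\le m^\pm(\theta,T)\le e^{-\theta T},\qquad|k^\pm(\theta,T)|\le e^{-\theta T},\qquad z/2\le Z(T)\le2z.
\]
We use this extension as the auxiliary profile. Its exponential decay replaces bounded support in the derivation of \eqref{eq:A0} and \eqref{eq:A1}.

At time $T$, and afterwards as long as $|U|\le1$, we have $m^\pm(\theta,t)\le e^{1-\theta t/2}$. Indeed, $m^\pm$ decays at a rate of at least $\theta/2$ from time $\max\{T,2/\theta\}$ on. As in \eqref{eq:UZ}, it follows that $|U+bZ|\le C_0/t$ during this period, where $C_0\ge1$ depends only on $F$ and $p$.

Take $T=C_0/z^2$, so that $d\le3z$. For small $z$ we have $|U(T)|<\eps$ and $3C_1z<\eps$. By Lemma~\ref{lem:local}, $|U|$ can then never reach $\eps$. So the limit of $(t/T)^bZ$ is at least $z/2-C_1(z^2+(3z)^{2-\sigma})$, which is positive for small $z$.
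\end{proof}

\begin{proof}[Proof of iii)]
Let $y(t)=\bar x_t-\bar x^*$. Since $F'<0$, we have $c|y|\le|u|\le C|y|$.

\textit{Step 1: either $u\equiv0$ or the zeros of $u$ are isolated.} Let $u(t_0)=0$, and define the entire function
\[
h(t):=\int(x_{t_0}-x^*)\,e^{-|\theta|(t-t_0)}\,p\,d\theta.
\]
We have $\partial_t(x-x^*)=-|\theta|(x-x^*)+O(|u|)$. So $|y(t)-h(t)|\le C\,\bigl|\int_{t_0}^t|y|\,d\tau\bigr|$ on bounded time intervals. If $h\equiv0$, Gronwall's inequality gives $y\equiv0$. Otherwise $h$ vanishes at $t_0$ to some finite order $n$. Gronwall's inequality then gives $y=O(|t-t_0|^n)$, and hence $y=h+O(|t-t_0|^{n+1})$. So $t_0$ is an isolated zero.

\textit{Step 2: bounds.} Suppose, for a contradiction, that $\int_0^\infty t|u|\,dt<\infty$. Let $z(t):=2x_t(0)-1$. Then $\dot z=u-|u|z$, and $z\to0$ by Theorem~\ref{thm:profile}. So $|z(t)|\le2\int_t^\infty|u|$. It follows that $tz(t)\to0$ and $\int_0^\infty|z|\,dt<\infty$. If $u\equiv0$, then $z\equiv0$. By Step 1, in every case
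\begin{equation}\label{eq:null}
z\,\one\{u=0\}=0\qquad\text{almost everywhere.}
\end{equation}

By \eqref{eq:k},
\[
k^\pm(\theta,t)=k^\pm(\theta,0)\,e^{-\int_0^t|g^\pm|}
+\int_0^t\one\{g^\pm>0\}\,(\tau g^\pm+2m^\pm-1)\,e^{-\int_\tau^t|g^\pm|}\,d\tau.
\]
For small $\theta$ we have $k^\pm(\theta,0)=x_0'(\pm\theta)$, and we take the right side as our version of $k^\pm$. By \eqref{eq:lip}, the source term is bounded by the integrable function $|z(\tau)|+C(1+\tau)|u(\tau)|$. Where it is nonzero, $\theta\tau\le\sup|U|$. Also $\bigl||g^\pm|-\theta\bigr|\le|u|$. Consequently
\[
|k^\pm(\xi/t,t)|\le Ce^{-\xi}.
\]

\textit{Step 3: cancellation.} For fixed $\xi>0$, dominated convergence gives $k^\pm(\xi/t,t)\to\ell^\pm e^{-\xi}$ as $t\to\infty$, where
\[
\ell^\pm=x_0'(0)\,e^{-\int_0^\infty|u|}\pm\int_0^\infty\one\{\pm u>0\}\,(\tau u+z)\,e^{-\int_\tau^\infty|u|}\,d\tau.
\]
By \eqref{eq:null} and the equation for $z$,
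\[
\ell^+-\ell^-=\int_0^\infty(\tau u+z)\,e^{-\int_\tau^\infty|u|}\,d\tau
=\Bigl[\tau z(\tau)\,e^{-\int_\tau^\infty|u|}\Bigr]_0^\infty=0.
\]
So \eqref{eq:A0} gives
\[
tZ=tz+\int_0^\infty(k^+-k^-)(\xi/t,t)\,d\xi\ \longrightarrow\ 0.
\]
Multiply \eqref{eq:expand} by $t$. Since $m^\pm(\xi/t,t)\to\frac12e^{-\xi}$, dominated convergence gives
\[
t^2y(t)\to p'(0)\int_0^\infty\xi e^{-\xi}\,d\xi=p'(0)\ne0.
\]
This contradicts $\int_0^\infty t|u|\,dt<\infty$, and so $\int_0^\infty t|y|\,dt=\infty$. In particular $y$ is not $O(t^{-2-\eps})$ for any $\eps>0$. Together with ii), this gives the last assertion.
\end{proof}

\end{document}
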